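# Few-Round Active Sensing for Approximate Anomaly Identification Under Strongly Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many adaptive scalar measurements are needed to find most of the anomalies among $K$ streams with known Gaussian noise covariance $\Sigma$. Streams are anomalous independently, with known probabilities that sum to $n\ge1$. Each shift is known and is at least one noise standard deviation.

We show that the cost under the least favorable such prior is governed by one functional $\Phi_n(\Sigma)$, built from the $n$-th smallest eigenvalues of conditional covariance matrices. When $n\le K/2$ and $\Sigma\succeq K^{-O(1)}I$, our upper and lower bounds match up to factors $K^{o(1)}$ in the value and in the index $n$.

The upper bound comes from a procedure with $O(1/\varepsilon)$ rounds. For every $\Sigma$ and every such prior, this procedure also competes with the best fully adaptive policy. If that policy needs $T$ measurements against a constant factor more anomalies, ours needs $O(K^\varepsilon(n+T))$ for nearly the same relative error. The results concern sample complexity, not running time.

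## 1 Introduction

Sensors in one physical system share noise, and a measurement that combines several sensors can cancel it. Yang and Xing (2026) use this fact for anomaly identification. Their learner observes one linear combination of the streams at each step. Their algorithm, ECC-AHT, chooses the combination from the covariance and the current marginal beliefs.

Their guarantees are stated for a fixed instance as the error probability vanishes. Their experiments measure something different: the time needed to reach a high F1-score among many streams. They ask which property of the covariance controls success, and they propose its effective rank.

This is a question about the cost of search, and it matters most when correlation is strong. If all eigenvalues of $\Sigma$ are of constant order, correlation changes the cost by only a constant factor. Larger gains require an ill-conditioned covariance. A good measurement may then put huge weights on reference streams, so one overlooked anomaly can corrupt it. Anomalies can also cancel each other, and marginal beliefs do not record this.

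Our main idea is to *hide the real anomalies among simulated ones*. The learner adds decoy anomalies to its readings and later reveals most of them to its own inference routine. Real and simulated anomalies are exchangeable. Revealing decoys therefore turns information about the joint configuration into sharper marginal beliefs.

We make three contributions, all for approximate recovery under a known independent prior.

First, we identify the property of $\Sigma$ that sets the worst-case cost over such priors (Theorems 4.1 and 4.2). For polynomially conditioned covariances, the bounds match up to subpolynomial factors in the cost and in the number of anomalies.

Second, we compare our procedure with the optimal sequential policy on each instance, with no conditioning assumption (Theorem 4.3). A constant number of rounds loses only a factor $K^\varepsilon$, an additive term of order $nK^\varepsilon$, a constant factor in the anomaly rate, and an arbitrarily small amount of accuracy.

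Third, we evaluate the bounds (Section 5). Low effective rank is not a statistical obstacle. Covariances with the same spectrum can have polynomially different costs. Order $1/\varepsilon$ rounds are necessary.

## 2 Related Work

### 2.1 Sequential Design and Pure Exploration

Chernoff (1959) determined the optimal rate of a sequential design as the error probability vanishes. Later work treats general active testing (Naghshvar and Javidi, 2013), linear bandits (Fiez et al., 2019), and anomaly identification under sampling constraints (Tsopelakos et al., 2026). These results are sharp at high confidence, where verification dominates search. Maiti et al. (2026) study the value of adaptivity for selecting one good arm in a linear bandit.

### 2.2 Adaptive Sensing and Correlated Noise

With white noise, adaptivity improves sparse recovery by at most logarithmic factors in sensing energy, and near-optimal procedures are known (Arias-Castro et al., 2013; Castro, 2014; Malloy and Nowak, 2014). Hall and Jin (2010) and Kotekal and Gao (2023) study sparse signals in correlated noise when the whole vector is observed.

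The closest algorithm is Info-Greedy Sensing (Braun et al., 2015). It covers our colored-noise model and measures leading eigenvectors of the whitened signal covariance. Its colored-noise guarantee is for Gaussian signals. We know of no earlier matching bounds for sparse signals under a general ill-conditioned covariance.

### 2.3 Limited Adaptivity and Proof Techniques

For noiseless decision trees with $N$ scenarios, Ghuge et al. (2021) show that $L$ rounds lose a factor of about $N^{1/L}$, and that this is necessary in general. Here $N$ is roughly $(K/n)^n$, yet our number of rounds does not depend on $n$.

We borrow four ideas. Revealing variables to reduce dependence is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). Our weights adapt the leverage-reducing reweighting of Cohen et al. (2015, Theorem 2). Describing a sparse vector by a subsample is Maurey's method (Pisier, 1981). Rudelson and Vershynin (2015) combine Fourier analysis with the Brascamp–Lieb inequality to prove small-ball bounds.

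## 3 Methodology

### 3.1 Problem Formulation

We use the sensing model of Yang and Xing (2026), with $K\ge2$. Subtract the nominal means and divide each stream by its known shift. A measurement $\mathbf c\in\mathbb R^K$ then returns
$$\mathbf c^\top(\mathbf 1_S+Z),\qquad Z\sim\mathcal N(0,\Sigma),$$
where $S$ is the anomalous set and the noise is fresh each time. Throughout, $\Sigma$ is known and positive definite, with $\Sigma_{jj}\le1$. A norm budget on $\mathbf c$ has no effect, because rescaling changes signal and noise equally.

Yang and Xing fix $|S|$. We instead let stream $j$ be anomalous independently with known probability $p_j$, and put $n=\sum_jp_j\ge1$. The *uniform prior* has $p_j=n/K$.

A policy takes $\tau$ measurements and outputs $\hat S$. It has *error* $\eta$ if $\mathbb E|\hat S\triangle S|\le\eta n$. It has $L$ *rounds* if it measures in $L$ batches, each fixed before any of its readings are seen.

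Let $T^\star(\Sigma,p)$ be the infimum of $\mathbb E\tau$ over all policies with error $1/10$. This level corresponds to an F1-score near $0.95$. Let $T_n^\star(\Sigma)$ be the supremum of $T^\star(\Sigma,p)$ over priors with sum $n$.

### 3.2 Information Structure Under Strong Correlation

Put $v_j=\Sigma^{-1/2}e_j$ and $v(x)=\sum_jx_jv_j$. A measurement is equivalent to choosing a unit vector $u$ and observing $\langle u,v(\mathbf 1_S)\rangle+\mathcal N(0,1)$.

For $J\subseteq[K]$, let $\Sigma_{J|J^c}=((\Sigma^{-1})_{JJ})^{-1}$. This is the noise covariance left on $J$ when all other streams serve as references. Write $\lambda_r$ for the $r$-th smallest eigenvalue, and define
$$\Phi_r(\Sigma)=\max\Big\{r,\ \max_{|J|\ge2r}\ |J|\,\lambda_r(\Sigma_{J|J^c})\Big\}.\tag{1}$$
An empty maximum is zero. Informally, locating $r$ anomalies in $J$ requires about $r$ quiet directions. The cost is the size of $J$ times the noise in the worst of those directions.

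### 3.3 Decoy Anomalies

The procedure takes an integer $L\ge2$, a number $M\ge4$, and a budget $T>0$. Set
$$\ell=\log(eK),\qquad g=\log M,\qquad m=L^L,\qquad m_t=L^{L+1-t},$$
$$\rho=mM^2,\qquad\theta=\frac1{m^2M^4\ell},\qquad\nu=\frac n{M\ell T},\qquad s=\lceil g/\nu\rceil.\tag{2}$$

Let $X^1=\mathbf 1_S$. The learner draws independent rows $X^2,\dots,X^m$ from the prior. In round $t$, rows $1,\dots,m_t$ are *hidden*, and $x$ denotes their sum. By adding the decoy contribution to a reading, the learner obtains a measurement of $x$.

Beliefs are computed from a *record* $F_t$. The record excludes the raw readings and the hidden decoys.

### 3.4 Belief-Weighted Measurement Design

Let $q\in[0,1]^K$ be the beliefs, and write $|q|=\sum_jq_j$. Define
$$\psi(z)=\min\{1,(2z/\nu-1)_+\},\qquad\varphi(z)=\psi(z)/z,\qquad\varphi(0)=0.$$
Choose weights $0\le w_j\le q_j$ such that $B=\sum_jw_jv_jv_j^\top$ satisfies
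$$w_j\,v_j^\top\varphi(B)v_j\le\rho q_j\quad\text{for all }j,\qquad\text{with equality whenever }w_j<q_j.\tag{3}$$
Lemma A.1 shows that such weights exist. We take the lexicographically smallest choice. Condition (3) prevents unlikely streams from dominating the design.

**Algorithm 1 (Decoy Sensing).** Start with an empty record $F_1$ and an empty shortlist $A$. For $t=1,\dots,L$:

1. **Beliefs.** Compute $q_j=\mathbb P(X^1_j=1\mid F_t)$. Add every $j$ with $q_j>\theta$ to $A$.
2. **Design.** Form $B$ from (3). Let $V$ be the span of its eigenvectors with eigenvalue at least $\nu$. Draw $d=\lfloor\rho|q|\rfloor+1$ standard Gaussian vectors $\gamma_i$, and put $u_i=\varphi(B)^{1/2}\gamma_i$.
3. **Measurement.** Measure $s$ times along each vector of an orthonormal basis of $V$, and along each nonzero $u_i$ after normalization. Average the repetitions and add the contribution of the hidden decoys. Let $Y_t$ consist of these values and the $\gamma_i$.
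4. **Release.** Let $F_{t+1}$ consist of $F_t$, $Y_t$, and rows $m_{t+1}+1,\dots,m_t$.

Finally, measure each stream in $A$ directly $\lceil8(\ell+g)\rceil$ times. Return those whose average exceeds $1/2$.

## 4 Theoretical Analysis

All proofs for this section are in Appendix A.

### 4.1 A Limit for Every Adaptive Policy

**Theorem 4.1 (Lower Bound).** There is an absolute constant $c>0$ with the following property. Suppose $1\le n\le K/2$ and $\Sigma\succeq K^{-b}I$ with $b\ge0$. Put $r=\lceil n/((b+1)\ell)\rceil$. Then
$$T_n^\star(\Sigma)\ge\frac{c\,\Phi_r(\Sigma)}{(b+1)\ell}.$$
For the uniform prior, $T^\star(\Sigma,p)\ge c\max\{n,K\lambda_r(\Sigma)\}/((b+1)\ell)$.

Some lower bound on $\Sigma$ is needed here, since one nearly noiseless measurement can encode all of $S$.

### 4.2 What Decoy Sensing Guarantees

**Theorem 4.2 (Upper Bound).** For each $\varepsilon\in(0,1)$ there is $K_0(\varepsilon)$ such that, for all $K\ge K_0(\varepsilon)$, all $\Sigma$, and all $1\le n\le K$,
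$$T_n^\star(\Sigma)\le K^\varepsilon\,\Phi_{\lceil nK^\varepsilon\rceil}(\Sigma).$$
Algorithm 1 attains this bound in $O(1/\varepsilon)$ rounds. The same bound is attainable when $S$ is a uniformly random set of exactly $n\le K/2$ streams.

Together, the two theorems determine the exponent of the sample complexity. Suppose $\Sigma_K\succeq K^{-b}I$ for a fixed $b$, and $\Phi_{\lceil K^\beta\rceil}(\Sigma_K)=K^{\alpha(\beta)+o(1)}$ for every $\beta\in(0,1)$. By (4) below, $\alpha$ is nondecreasing. At each of its continuity points, the theorems and (4) give
$$T^\star_{K^\beta}(\Sigma_K)=K^{\alpha(\beta)+o(1)}.$$

### 4.3 Near-Optimality on Every Instance

A particular prior can be much easier than the worst one. The next theorem covers each prior separately. Put $p^{(m)}_j=1-(1-p_j)^m\le mp_j$. If $p$ is uniform, so is $p^{(m)}$.

**Theorem 4.3 (Comparison with Full Adaptivity).** Fix $\varepsilon,\kappa\in(0,1)$. Let $L=\lceil48/(\varepsilon\kappa)\rceil$ and $m=L^L$. Let $\Sigma$ and $p$ be as in Section 3.1. Suppose some policy has error $\eta\le1$ and $\mathbb E\tau\le T$ under $p^{(m)}$, where $T>0$.

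Then Algorithm 1, with budget $T$ and $M=e^{44/\kappa}(eK)^{\varepsilon/6}$, has error $\eta+\kappa$ under $p$. It uses $L+1$ rounds, and
$$\mathbb E\tau\le C(\varepsilon,\kappa)\,K^\varepsilon(n+T).$$

The competing policy may adapt after every measurement. Algorithm 1 is told only its budget.

The proof tracks one quantity: the divergence $\Delta_t$ between the posterior after round $t$ and the product of the beliefs held before it. Releasing decoys converts this divergence into a drop in marginal entropy, so it cannot be large in every round.

On the other hand, $\Delta_t$ is large whenever many anomalies remain off the shortlist. For streams with $w_j<q_j$, a small-ball estimate shows this. For the other streams, we simulate the competing policy from the data of a single round and a few direct queries. If $\Delta_t$ were small, that policy would fail.

## 5 Examples

Proofs for this section are in Appendix B.

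### 5.1 Does Effective Rank Govern the Cost?

Yang and Xing interpret the failures of ECC-AHT at low effective rank as a statistical barrier. With known covariance, low effective rank can instead make the problem much easier. Moreover, no function of the spectrum determines the cost.

**Proposition 5.1.**

(a) If $\Sigma=\sigma^2I+\Lambda$, with $\Lambda\succeq0$ of rank $k$, then $T_n^\star(\Sigma)\le K^{o(1)}(n+k+\sigma^2K)$.

(b) For infinitely many $K$, with $n=K^{0.1}$, there are two covariances with identical spectra such that $T_n^\star\ge K^{0.9-o(1)}$ for one and $T_n^\star\le K^{0.1+o(1)}$ for the other.

### 5.2 How Much Adaptivity Is Needed?

Fractional Gaussian noise with Hurst index $H$ has covariance
$$\Sigma_{jk}=\tfrac12\big(|j-k+1|^{2H}-2|j-k|^{2H}+|j-k-1|^{2H}\big).$$

**Proposition 5.2.** Fix $H\in(0,1/2)$ and take the uniform prior.

(a) For $1\le n\le K/2$, we have $T^\star(\Sigma,p)=n(K/n)^{2H}K^{o(1)}$.

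(b) Let $n=1$ and $K=10N^L$ for an integer $N\ge2$. Every $L$-round policy with error $1/10$ has $\mathbb E\tau\ge H(1-2H)N/30$.

Thus adaptivity gives a polynomial gain under this stationary noise. Taking $H=\varepsilon/2$ makes the bound of Theorem 4.2 equal to $O(K^{3\varepsilon})$ for $n=1$. By (b), attaining it requires at least $1/(3\varepsilon)$ rounds.

## 6 Conclusion

For independent anomalies and polynomially conditioned noise, the functional (1) describes the worst-case cost of search, up to subpolynomial factors in its value and index. A few rounds of design from marginal beliefs attain it. The same procedure competes with fully sequential policies on each instance, in the sense of Theorem 4.3.

We have not treated exact recovery, adversarial anomaly sets, or unknown priors. Algorithm 1 uses exact posterior marginals, and we give no polynomial-time implementation. Its constants are large. It remains open whether the slack can be made polylogarithmic, and whether the bound of Theorem 4.2 can be attained efficiently.

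## Impact Statement

This work is theoretical. It may inform the design of monitoring systems, but it does not provide a deployable detector.

## Appendix A. Proofs of Theoretical Results

### A.1 Preliminaries and Notation

Logarithms are natural, and $\operatorname{Ent}$ denotes Shannon entropy. We use three standard facts.

**(F1) Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F2) Sparse vectors.** Let $N\ge1$. A random vector in $\mathbb Z_{\ge0}^K$ whose expected sum is at most $a=N/\ell$ has entropy at most $2N$. Indeed, independent geometric coordinates maximize the entropy. This gives the bound $a+a\log(1+K/a)\le a(1+\log(1+K\ell))\le2a\ell$.

**(F3) Brascamp–Lieb.** Let $b_j$ be unit vectors and $c_j>0$, with $\sum_jc_jb_jb_j^\top\preceq I$. For $\omega\sim\mathcal N(0,\sigma^2I)$ and nonnegative functions $f_j$,
$$\mathbb E\prod_jf_j(\langle\omega,b_j\rangle)^{c_j}\le\prod_j\big(\mathbb Ef_j(\langle\omega,b_j\rangle)\big)^{c_j}.$$
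This is the Gaussian form of the geometric inequality (Ball, 1989). Complete the sum to $I$ and use constant functions for the added terms.

If $|J|\ge2r$, then $\lambda_r(\Sigma_{J|J^c})\le|J|/(|J|-r+1)\le2$, because the trace is at most $|J|$. Treating sets with $|J|<2r'$ separately gives
$$\Phi_r\le4\Phi_{r'}\qquad\text{for }r\le r'.\tag{4}$$

In round $t$, let $X$ be the hidden $m_t\times K$ array. Define the *damped* and *regular* streams by
$$D_t=\{j:w_j<q_j\},\qquad R_t=[K]\setminus(D_t\cup A_t),$$
where $A_t$ is the shortlist after step 1. Both sets are determined by $F_t$. Also $\mathbb E|q|=n$.

The pair $(F_t,Y_t)$ is generated from the column sums of $X$, the released rows, and independent randomness. Hence swapping two entries in one column of $X$ preserves the law of $(X,F_t,Y_t)$. We call this *column symmetry*. In particular, every hidden entry in column $j$ has conditional mean $q_j$ given $F_t$.

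Let $\mu_q$ be the law of an array with independent entries, Bernoulli$(q_j)$ in column $j$. Put $h_t=\sum_j\operatorname{Ent}(X^1_j\mid F_t)$ and
$$\Delta_t=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X\mid F_t,Y_t)\,\|\,\mu_q\big)=m_th_t-\operatorname{Ent}(X\mid F_t,Y_t).\tag{5}$$

### A.2 Existence of the Design

**Lemma A.1.** Weights satisfying (3) exist. Put $a_j=\varphi(B)^{1/2}v_j$, and $b_j=a_j/\|a_j\|$ for $j\in D_t$. Then:

1. $\dim V\le\operatorname{tr}\psi(B)\le\rho|q|$ and $\operatorname{tr}\varphi(B)\le2\rho|q|/\nu$.
2. $\sum_{j\in R_t}q_j\langle u,v_j\rangle^2\le\nu\|u\|^2$ for all $u\perp V$.
3. $\|a_j\|^2\ge\rho$ on $D_t$, and $\sum_{j\in D_t}\rho q_jb_jb_j^\top\preceq I$. In particular, $q_j\le1/\rho$ on $D_t$.

*Proof.* On the box $\prod_j[0,q_j]$, map each $w_j$ to $w_j+\rho q_j-w_jv_j^\top\varphi(B)v_j$, clipped to $[0,q_j]$. This map is continuous, so Brouwer's theorem gives a fixed point. A coordinate with $w_j=0<q_j$ would move up, so none occurs. Interior coordinates satisfy equality in (3), and coordinates with $w_j=q_j$ satisfy the inequality.

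Summing (3) bounds $\operatorname{tr}\psi(B)$, and $\varphi\le2\psi/\nu$. This gives item 1. The sum in item 2 is at most $u^\top Bu\le\nu\|u\|^2$. For item 3, use $w_j\|a_j\|^2=\rho q_j$ on $D_t$ and $\sum_jw_ja_ja_j^\top=\psi(B)\preceq I$. ∎

### A.3 The Effect of Releasing Decoys

**Lemma A.2.** $\sum_{t=1}^L\Delta_t/m_t\le2n\ell$.

*Proof.* Expand $\operatorname{Ent}(X\mid F_t,Y_t)$ by the chain rule, entry by entry, from row $m_t$ down to row 1. Consider an entry $(k,j)$ with $k>m_{t+1}\ge1$. Its term is $\operatorname{Ent}(X^k_j\mid G)$, where $G$ consists of $F_t$, $Y_t$, rows $k+1,\dots,m_t$, and the first $j-1$ entries of row $k$.

Swapping entries $(1,j)$ and $(k,j)$ leaves $G$ unchanged. By column symmetry, the term equals $\operatorname{Ent}(X^1_j\mid G)$. Since $F_{t+1}$ determines $G$, it is at least $\operatorname{Ent}(X^1_j\mid F_{t+1})$. Summing these terms gives
$$\operatorname{Ent}(X\mid F_t,Y_t)\ge(m_t-m_{t+1})h_{t+1}.$$
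By (5), $\Delta_t/m_t\le h_t-h_{t+1}+h_{t+1}/L$. Sum over $t$ and use $h_{t+1}\le h_1\le\sum_jp_j\log(e/p_j)\le n\ell$. ∎

### A.4 Damped Streams

**Lemma A.3.** $g\,\mathbb E|S\cap D_t|\le\Delta_t/m_t+12n$.

*Proof.* Write $k=m_t$, $D=D_t$, and $a(x)=\sum_jx_ja_j$. Condition on $F_t$, and let $\Gamma$ have rows $\gamma_i^\top$. Multiplying the averaged reading along $u_i$ by $\|u_i\|$ gives a vector
$$y'=\Gamma a(x)+\xi',\qquad\mathbb E\|\xi'\|^2=d\operatorname{tr}\varphi(B)/s.$$
Put $\beta=8g/\rho$. For an array $X'$ with column sums $x'$, define
$$f(X')=g\sum_{j\in D}x'_j-\frac\beta{2d}\|\Gamma a(x')-y'\|^2.$$

**Step 1: The true array.** Lemma A.1 and $s\ge g/\nu$ give
$$\mathbb E[f(X)\mid F_t]\ge gk\sum_{j\in D}q_j-8|q|.\tag{6}$$

**Step 2: An independent array.** Let $\zeta\sim\mathcal N(0,I_d)$ and $\omega=\sqrt{\beta/d}\,\Gamma^\top\zeta$. Use the identity $e^{-\beta\|z\|^2/(2d)}=\mathbb E_\zeta e^{\mathrm i\sqrt{\beta/d}\langle\zeta,z\rangle}$. Integrate over $X'\sim\mu_q$ and take absolute values. The factor containing $y'$ has modulus one, and the factors from columns outside $D$ have modulus at most one. Thus
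$$\mathbb E_{\mu_q}e^f\le\mathbb E_\zeta\prod_{j\in D}\big|1+q_j(Me^{\mathrm i\langle\omega,a_j\rangle}-1)\big|^k.$$
For complex $z$ we have $|1+z|\le\exp(\operatorname{Re}z+|z|^2/2)$. Here $|z|^2/2\le2M^2q_j^2\le2q_j$, because $q_j\le1/\rho$. Therefore
$$\mathbb E_{\mu_q}e^f\le e^{k|q|}\,\mathbb E_\zeta\exp\Big(kM\sum_{j\in D}q_j\cos\langle\omega,a_j\rangle\Big).\tag{7}$$

**Step 3: Averaging over the directions.** The right side of (7) does not involve $y'$. We average its last factor over $\Gamma$.

The chi-square Chernoff bound gives $\mathbb P(\|\zeta\|^2\le d/4)\le e^{-d/4}\le e^{-kM|q|}$. So this event contributes at most one.

For any other value of $\zeta$, we have $\omega\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2\ge\beta/4$. Hence $\mathbb E\cos\langle\omega,a_j\rangle\le e^{-\beta\rho/8}=1/M$ on $D$. Put $\delta=kM/\rho\le1/M$. Then
$$\mathbb Ee^{\delta\cos\langle\omega,a_j\rangle}\le1+\delta/M+\delta^2\le e^{2\delta/M}.$$
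Apply (F3) with $c_j=\rho q_j$. The contribution is at most $e^{2k|q|}$.

By Jensen's inequality, the mean of $\log\mathbb E_{\mu_q}e^f$ is at most $3k|q|+\log2$. Apply (F1) given $(F_t,Y_t)$, use (6), and take expectations. We obtain
$$gk\,\mathbb E|S\cap D|\le\Delta_t+3kn+\log2+8n\le\Delta_t+12kn.\qquad∎$$

### A.5 Simulation of an Adaptive Policy

The next lemma serves both Theorem 4.3 and the lower bound. In it, $\theta,\nu,s>0$ and $M>1$ are arbitrary.

**Lemma A.4.** Let $X$ be a random binary $k\times K$ array with column sums $x$. Let $F$ be side information such that $\mathbb P(X^i_j=1\mid F)=q_j$ for all $i,j$, with $\mathbb E|q|=n\ge1$.

Let $F$ determine a subspace $V$ and a set $R$ such that $q_j\le\theta$ on $R$ and
$$\sum_{j\in R}q_j\langle u,v_j\rangle^2\le\nu\|u\|^2\qquad\text{for }u\perp V.$$
Put $y=P_Vv(x)+\xi/\sqrt s$, where $\xi$ is fresh standard Gaussian noise in $V$. Let $\Delta=\mathbb E\,\mathrm{KL}(\mathrm{law}(X\mid F,y)\|\mu_q)$.

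Let $(X,F)$ determine $z\in\mathbb Z^K$, with $\operatorname{Ent}(z\mid F,X_{R^c})\le2n$. Here $X_{R^c}$ denotes the columns outside $R$. Run any policy, with fresh randomness, on the signal $x+z$. If $\mathbb E\tau\le T$, then
$$\frac{\log M}k\,\mathbb E\sum_{j\in\hat S\cap R}x_j\le\frac\Delta k+5n+\frac T{2s}+M\big(\nu\ell T+\theta\,\mathbb E|\hat S|\big).\tag{8}$$

*Proof.* **Step 1: Side information.** Draw $\tilde x_j\sim\mathrm{Bin}(x_j,1/\ell)$ independently, and put $W=(F,y,X_{R^c},z,\tilde x)$. By (F2), $\operatorname{Ent}(\tilde x)\le2kn$.

Let $\mu_q^R$ be the marginal of $\mu_q$ on $R$. By the chain rule, the mean divergence of $\mathrm{law}(X_R\mid F,y,X_{R^c})$ from $\mu_q^R$ is at most $\Delta$. Further conditioning adds at most the conditional entropy of what is revealed. So
$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(X_R\mid W)\,\|\,\mu_q^R\big)\le\Delta+2n+2kn.\tag{9}$$

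**Step 2: A simulated run.** Let $u_i$ now denote the policy's $i$-th unit direction, and put $f_i(j)=\langle P_{V^\perp}u_i,v_j\rangle$. Columns outside $R$ are *open* from the start. Just before reading $i$, open every column with $\sum_{i'\le i}f_{i'}(j)^2>1/\ell$. Define
$$\hat\mu_i=\langle u_i,y+v(z)\rangle+\sum_{j\text{ open}}f_i(j)x_j+\sum_{j\text{ closed}}f_i(j)\,\ell\tilde x_j.$$

Let $P$ be the true joint law of $W$, $X_R$, and the run. Define a second law $Q$ as follows. Keep the law of $W$. Given $W$, draw $X_R\sim\mu_q^R$. Then answer the policy with readings $\mathcal N(\hat\mu_i,1)$.

Under $P$, reading $i$ has mean $\mu_i=\langle u_i,v(x+z)\rangle$, and
$$\hat\mu_i-\mu_i=\frac{\langle u_i,\xi\rangle}{\sqrt s}+\sum_{j\text{ closed}}f_i(j)(\ell\tilde x_j-x_j).$$
Given $(X,F)$, the true run is independent of $(\xi,\tilde x)$. So, given $(X,F)$ and the run, the terms on the right are independent and centered, with $\operatorname{Var}(\ell\tilde x_j)\le\ell x_j$. A column accumulates at most $1/\ell$ in $\sum_if_i(j)^2$ while it is closed. Hence
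$$\mathbb E_P\sum_{i\le\tau}(\hat\mu_i-\mu_i)^2\le T/s+kn.$$
By Wald's identity, the readings contribute half of this sum to the divergence. With (9), this gives
$$\mathrm{KL}(P\|Q)\le\Delta+5kn+T/(2s).\tag{10}$$

**Step 3: Counting discoveries.** When the policy stops, also open $\hat S\cap R$. Let $O$ be the set of all opened columns in $R$. On every path,
$$\sum_{j\in O}q_j\le\ell\sum_{i\le\tau}\sum_{j\in R}q_jf_i(j)^2+\theta|\hat S|\le\ell\nu\tau+\theta|\hat S|.\tag{11}$$

Under $Q$, the run depends on $X_R$ only through opened columns. Open them one at a time. Each new column sum is $\mathrm{Bin}(k,q_j)$ given the past, so $M^{x_j}$ has conditional mean at most $e^{kMq_j}$. There are at most $K$ openings, and therefore
$$\mathbb E_Q\exp\sum_{j\in O}(x_j\log M-kMq_j)\le1.$$
Now (F1), (10), and (11) give (8). ∎

### A.6 Proofs of the Upper Bounds

We first record two facts about Algorithm 1.

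By Lemma A.1, each round uses at most $3\rho n$ directions in expectation. Each is measured $s\le1+gM\ell T/n$ times. Also $\mathbb E|A|\le Ln/\theta$. Hence
$$\mathbb E\tau\le CLm^2M^5\ell^2(n+T)\tag{12}$$
for an absolute constant $C$.

The final test errs on a given stream with probability at most $e^{-\ell-g}$. So
$$\mathbb E|\hat S\triangle S|\le\mathbb E|S\setminus A|+1/M.\tag{13}$$

**Proof of Theorem 4.3.** Let $S^+$ be the union of the supports of all $m$ rows. It has prior $p^{(m)}$. In the analysis only, run the competing policy on $S^+$, and call its output $\hat S^+$. Fix a round $t$.

**Step 1: Collisions.** Put $z=\mathbf 1_{S^+}-x$. Then $z_j$ is determined by $x_j$ and $F_t$. Write
$$z_j=\mathbf 1\{\text{a released row has a one in column }j\}-k_j.$$
The integer $k_j$ is nonnegative and is at most the number of pairs of ones in the full column $j$.

Every stream with $p_j>\theta$ is shortlisted in round 1. Thus $\mathbb E\sum_{j\in R_t}k_j\le m^2\theta n\le n/\ell$. By (F2), the entropy condition of Lemma A.4 holds.

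**Step 2: Anomalies that the competitor finds.** Apply Lemma A.4 with $k=m_t$, $F=F_t$, and $R=R_t$. The vector $y$ is part of $Y_t$, so $\Delta\le\Delta_t$. Also $\mathbb E|\hat S^+|\le2mn$. By (2), each of $T/(2s)$, $M\nu\ell T$, and $M\theta\,\mathbb E|\hat S^+|$ is at most $n$.

Swapping hidden entries within a column does not change $S^+$. So column symmetry extends to the competitor's run, and (8) gives
$$g\,\mathbb E|S\cap R_t\cap\hat S^+|\le\Delta_t/m_t+8n.$$

**Step 3: Anomalies that the competitor misses.** Given $S^+$ and the competitor's run, a stream $j\in S^+$ lies in $S$ with probability $p_j/p_j^{(m)}$. If $p_j\le\theta$, then $p_j^{(m)}\ge mp_j(1-m\theta)$. Therefore
$$\mathbb E|(S\cap R_t)\setminus\hat S^+|\le\frac{\eta mn}{m(1-m\theta)}\le\eta n+n/g.$$

**Step 4: Conclusion.** We have $S\setminus A\subseteq D_t\cup R_t$. Steps 2 and 3 and Lemma A.3 give
$$\mathbb E|S\setminus A|\le\eta n+(2\Delta_t/m_t+21n)/g.\tag{14}$$
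Average over $t$, and use Lemma A.2 and (13). The error is at most
$$\eta+\frac{4\ell/L+22}g.\tag{15}$$
For the stated $L$ and $M$, this is at most $\eta+\kappa$. The cost bound follows from (12). ∎

**Proof of Theorem 4.2.** Run Algorithm 1 with $T=\Phi_r$, where $r=\lceil\rho Mn\rceil$. We claim that $\mathbb E|S\cap R_t|\le9n/M$ in every round.

**Step 1: Typical beliefs.** Suppose $|q|<Mn$. By Lemma A.1, fewer than $r$ eigenvalues of $B$ are at least $\nu$. For $0\le i<\lceil\log_2K\rceil$, let
$$J_i=\{j\in R_t:\ \theta_i<q_j\le2\theta_i\},\qquad\theta_i=2^{-i-1}\theta.$$
Regular streams outside these sets have total belief at most $\theta\le n/M$. Sets with $|J_i|<2r$ have total belief at most $4r\theta\le2n/M$.

For any other set $J=J_i$, we have $B\succeq\theta_i\sum_{j\in J}v_jv_j^\top$. The nonzero eigenvalues of this sum are those of $(\Sigma^{-1})_{JJ}$. Hence $\theta_i/\lambda_r(\Sigma_{J|J^c})<\nu$, and
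$$\sum_{j\in J}q_j\le2\theta_i|J|\le2\nu\Phi_r=\frac{2n}{M\ell}.$$
There are at most $2\ell$ such sets. In total, $\sum_{j\in R_t}q_j\le7n/M$.

**Step 2: Large beliefs.** Since $|q|=\mathbb E[\,|S|\mid F_t]$,
$$\mathbb E\big[|q|\,\mathbf 1\{|q|\ge Mn\}\big]\le\frac{\mathbb E|S|^2}{Mn}\le\frac{2n}M.$$
This proves the claim. Together with Lemma A.3, it gives (14) and (15) with $\eta=0$.

**Step 3: Parameters.** Choose $L$ and $M$ as in Theorem 4.3, with $\varepsilon/2$ in place of $\varepsilon$ and with $\kappa=10^{-3}$. The error is at most $\kappa$. By (12), the cost is at most $C(\varepsilon)K^{\varepsilon/2}\Phi_r$. For large $K$ we have $r\le nK^\varepsilon$, and (4) gives the stated bound.

**Step 4: Exactly $n$ anomalies.** Use the uniform prior and condition on $\mathcal E=\{|S|=n\}$. The standard binomial estimate gives $\mathbb P(\mathcal E)\ge(8n)^{-1/2}$.

Since $m_L\ge2$, the shortlist and $\tau$ depend on $X^1$ only through $U=X^1+X^2$. If $U$ has $a\ge1$ entries equal to one, then given $U$ the size $|S|$ is a shifted $\mathrm{Bin}(a,1/2)$ variable. So $\mathbb P(\mathcal E\mid U)\le a^{-1/2}$.

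Let $\mathcal G=\{a\ge n/4\}$ if $n>32$, and let $\mathcal G$ be the whole space otherwise. On $\mathcal G$ we have $\mathbb P(\mathcal E\mid U)/\mathbb P(\mathcal E)\le16$. Given $\mathcal E$, the count $a$ dominates $\mathrm{Bin}(n,1/2)$. Hoeffding's inequality gives $\mathbb P(\mathcal G^c\mid\mathcal E)\le e^{-4}<0.02$.

Abort and return the empty set if the cost would exceed 800 times its unconditional mean. Given $\mathcal E$, an abort on $\mathcal G$ has probability at most $0.02$. Also $|S\setminus A|\le\sum_{j\notin A}U_j$, whose unconditional mean is at most $2\kappa n$. The conditional error is therefore at most $32\kappa+0.04+1/M<1/10$. The factor 800 is absorbed for large $K$. ∎

### A.7 Proof of the Lower Bound

**Proof of Theorem 4.1.**

**Step 1: An entropy bound.** Take the uniform prior, with rate $p_0=n/K\le1/2$. Let $h$ be the binary entropy function. For a policy with error $1/10$, Fano's inequality and concavity give
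$$I(S;\hat S)\ge K\big(h(p_0)-h(p_0/10)\big)\ge0.4n.$$
The last step uses $h'\ge\log3$ on $[p_0/10,p_0/2]$.

Every whitened reading has squared mean at most $K^{b+1}$. Its divergence from $\mathcal N(0,1+K^{b+1})$ is therefore at most $\frac12\log(1+K^{b+1})\le(b+1)\ell/2$. Comparing with a run on such independent readings gives $I(S;\hat S)\le(b+1)\ell\,\mathbb E\tau/2$. Hence
$$T^\star(\Sigma,p)\ge\frac{0.8\,n}{(b+1)\ell}.$$

This handles the term $r\le2n$ in (1). It also handles every set with $|J|<2e^9n$, since such a set contributes at most $2|J|$.

**Step 2: Large sets.** Let $|J|\ge2e^9n$, and put $\phi=|J|\lambda_r(\Sigma_{J|J^c})\le2K$. Take $p_j=\theta=n/|J|$ on $J$, and $p_j=0$ elsewhere.

Apply Lemma A.4 with $k=1$, trivial $F$, $R=J$, $z=0$, $s=K$, and $M=e^9$. Let $V$ be spanned by the top $r-1$ eigenvectors of $\theta\sum_{j\in J}v_jv_j^\top$. The next eigenvalue is $\nu=n/\phi$. Since $\operatorname{Cov}v(x)\preceq K^bI$, the Gaussian capacity bound gives
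$$\Delta=I(X;y)\le\frac{r-1}2\log(1+K^{b+1})\le n/2.$$

Suppose a policy has error $1/10$ and $\mathbb E\tau\le T=\phi/(e^9\ell)$. Then $\mathbb E|S\cap\hat S|\ge0.9n$ and $\mathbb E|\hat S|\le1.1n$. Inequality (8) gives
$$8.1n\le n/2+5n+n/2+n+n=8n,$$
a contradiction. So $T^\star(\Sigma,p)\ge\phi/(e^9\ell)$.

Maximizing over $J$ proves the first statement. Taking $J=[K]$, which is allowed because $2r\le K$, proves the second. ∎

## Appendix B. Proofs for the Examples

**Proof of Proposition 5.1.**

(a) We have $\Sigma_{J|J^c}\preceq\Sigma_{JJ}$. So $\lambda_r(\Sigma_{J|J^c})\le\sigma^2$ when $|J|\ge k+r$. Smaller sets contribute at most $2(k+r)$ to (1). Apply Theorem 4.2.

(b) Let $K=n^{10}$ with $n$ an integer, and let $d=n^2$. Take $\Sigma=I-(1-K^{-2})\Pi$, where $\Pi$ is an orthogonal projection of rank $d$. The spectrum does not depend on $\Pi$, and $\Sigma\succeq K^{-2}I$.

First let $\Pi$ average over $d$ equal blocks, and put $r=\lceil n/(3\ell)\rceil$. If $J$ is a union of $r-1$ blocks, then $\lambda_r(\Sigma_{J|J^c})=1$. For large $K$ this gives $\Phi_r\ge(r-1)K/d$. Theorem 4.1 yields $T_n^\star\ge K^{0.9-o(1)}$.

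Next let $\Pi$ be a uniformly random projection. By the restricted isometry property (Baraniuk et al., 2008), with positive probability every principal submatrix of size $r\le cd/\log K$ has smallest eigenvalue at least $d/(2K)$. Since $\Sigma^{-1}\succeq K^2\Pi$, interlacing gives $\lambda_r(\Sigma_{J|J^c})\le2/(Kd)$. So $\Phi_r=r$ for all these $r$. Theorem 4.2 yields $T_n^\star\le K^{0.1+o(1)}$. ∎

**Proof of Proposition 5.2.** For $H<1/2$, the off-diagonal covariances are negative, and each row of the infinite covariance matrix sums to zero. Extending $\mathbf c$ by zero to $\mathbb Z$ gives
$$\mathbf c^\top\Sigma\mathbf c=\tfrac12\sum_{j\ne k}|\Sigma_{jk}|(c_j-c_k)^2.\tag{16}$$
An interval $I$ has $\mathbf 1_I^\top\Sigma\mathbf 1_I=|I|^{2H}$. Writing the second difference as an integral and using Jensen's inequality gives $|\Sigma_{jk}|\ge c_H|j-k|^{2H-2}$, where $c_H=H(1-2H)$.

**(a), upper bound.** Let $|J|\ge2r$, and put $k=\lfloor|J|/(2r)\rfloor\ge|J|/(4r)$. Choose $2r$ disjoint intervals in $[K]$, each containing exactly $k$ points of $J$. At least $r$ of them, say $I_1,\dots,I_r$, have length at most $K/r$. For $\mathbf c=\sum_i\alpha_i\mathbf 1_{I_i}$, identity (16) gives
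$$\mathbf c_J^\top\Sigma_{J|J^c}\mathbf c_J\le\mathbf c^\top\Sigma\mathbf c\le2(K/r)^{2H}\|\alpha\|^2,\qquad\|\mathbf c_J\|^2=k\|\alpha\|^2.$$
By the min–max principle, $|J|\lambda_r(\Sigma_{J|J^c})\le8r(K/r)^{2H}$. Apply Theorem 4.2.

**(a), lower bound.** The spectral density is at least $c'_H|\omega|^{1-2H}$ on $[-\pi,\pi]$ (Beran, 1994). Let $G$ be the Toeplitz matrix whose symbol is the indicator of $[-a,a]$, with $a=\pi r/(4K)$. Then $G\succeq0$, $\operatorname{tr}G=r/4$, and $\Sigma\succeq c'_Ha^{1-2H}(I-G)$.

Fewer than $r$ eigenvalues of $G$ exceed $1/2$. So $\lambda_r(\Sigma)\ge c''_H(r/K)^{1-2H}$. In particular, $\Sigma\succeq K^{-1}I$ for large $K$. Apply the second statement of Theorem 4.1.

**(b)** Let $T=\mathbb E\tau$. Condition on $|S|=1$, which has probability at least $1/e$. Abort before any round that would take the total cost above $30T$. The truncated policy identifies a uniformly placed anomaly with probability at least $1-e/10-e/30>0.6$.

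Split $[K]$ recursively into $N$ equal intervals, for $L$ levels. Consider a reference experiment in which a round-$t$ reading has as its mean the average of $\mathbf c$ over the level-$t$ interval containing the anomaly. The final intervals have ten points, so the policy succeeds in this experiment with probability at most $0.1$.

Normalize $\mathbf c^\top\Sigma\mathbf c=1$. For any disjoint intervals, (16) gives $\sum_I\operatorname{Var}_{j\in I}(c_j)\le1/c_H$. In the reference experiment, condition on the level-$(t-1)$ interval and on the earlier rounds. The anomaly is still uniform on that interval. So each round-$t$ reading adds at most $1/(2c_HN)$, in expectation, to the divergence of the reference law from the true law.

Pinsker's inequality now gives $30T/(2c_HN)\ge2(0.6-0.1)^2$. Hence $T\ge c_HN/30$. ∎
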